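# Best responses with power-law memory for games with minmax objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study games in which every player's cost is a private smooth function plus a common convex function, such as a pointwise maximum. Facchinei, Pang and Scutari solve these games under a diagonal dominance condition, through joint programs with a common smoothing parameter. We show that unilateral best responses suffice, with individual smoothing or none, whenever the smooth parts have a strongly monotone Lipschitz pseudo-gradient. The players respond, with damping, to a power-law average of past play. After $K$ rounds of exact responses, a selected iterate has Nash gap $O(K^{-p^*}\log K)$, where $p^*=\frac2\pi\arccos\beta$ and $\beta<1$ is the contraction factor of a pseudo-gradient step. The bound depends on the common function only through the initial error. Among dimension-free bounds of this kind, the exponent is optimal for deterministic methods that access the strategy sets by best responses and projections. If the common function is Lipschitz and its proximal map is available, a warm start gives $O(K^{-2-p^*}\log K)$, and the optimal rate $K^{-3}$ when $\beta=0$.

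**Keywords** Nash equilibrium problem · Minmax objective · Best response · Distributed algorithm · Lower complexity bound

## 1 Introduction

Convergence proofs for best-response methods usually rest on a contraction or on a potential function. A game whose players share a nondifferentiable term may have neither. The kinks of the common term can produce a continuum of equilibria, and the private terms need not admit a potential.

Facchinei, Pang and Scutari [9] deal with this difficulty by *semi-diagonalization*. They smooth the common term $\phi$, freeze the rivals' variables in the private terms only, and solve a convex program in all the variables at each iteration. Their Theorem 3 gives convergence when the norm of an interaction matrix $\Gamma$ is smaller than a strong convexity constant. A distributed implementation needs an inner loop. They leave open whether *full diagonalization*, where each player solves only its own problem, can be made to converge, and whether the players can use different smoothing parameters.

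Splitting methods [4,6] replace the condition on $\Gamma$ by monotonicity, but use the joint proximal map of the common term. The corrected best responses of [13] similarly enforce shared constraints in a joint program. The unilateral methods of [10,20,21] require a potential or a contraction. For Lipschitz $\phi$, smoothing [18] can be combined with accelerated methods for variational inequalities [7,12,14]. Under strong monotonicity this gives a Nash gap of order $K^{-2}$ after $K$ rounds, the best dimension-free rate we know of when the strategy sets are private.

We prove that full diagonalization works once the players respond, with damping, to an average of the past in which age $m$ has weight of order $m^{-1-p}$. Theorem 1 requires only that $\phi$ be closed and convex and that the private terms have a strongly monotone Lipschitz pseudo-gradient. It covers every game of [9, Theorem 3], admits shared constraints, and lets each player smooth in its own way or not at all. Theorem 4 shows that its exponent is optimal in a broad class of deterministic methods, even for games satisfying the hypotheses of [9].

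Theorem 1 controls the Nash gap of a selected iterate; unlike the result in [9], it does not assert convergence to a single point. For Lipschitz $\phi$ with an available proximal map, Theorem 2 restores convergence to the limit found in [9] and gives a Nash gap that decays polynomially faster than $K^{-2}$. By Theorem 3, the error in the variational inequality cannot decay that fast.

Several tools are borrowed. Responding to an average goes back to fictitious play [5]. Our weights are the Grünwald–Letnikov coefficients of a fractional derivative [15]. Their sector property underlies the stability theory of fractional systems [16], and we use them as a multiplier in the manner of Zames and Falb [22]. The two-phase design follows an idea in [19]. The lower bounds use a resisting oracle [17] and a chain split between two agents [1]. They also use a classical Cauchy–Toeplitz matrix [3], in a way suggested by work on quasi-orthogonality of Galerkin approximations [11].

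Section 2 states the problem and compares our assumption with those of [9]. Section 3 analyzes the algorithm, and Sect. 4 contains the lower bounds.

## 2 Problem description and preliminaries

In the game $\mathcal G$, player $i=1,\dots,N$ takes $x^{-i}$ as given and solves

$$
\underset{x^i\in X_i}{\text{minimize}}\quad \theta_i(x^i,x^{-i})\triangleq f_i(x^i,x^{-i})+\phi(x^i,x^{-i}). \tag{1}
$$

Each $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and each $f_i$ is continuously differentiable near $X\triangleq\prod_iX_i$. We write $F\triangleq(\nabla_{x^i}f_i)_{i=1}^N$. Norms are Euclidean.

**Assumption 1** (a) The function $\phi:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

(b) There are $\gamma>0$ and $\beta\in[0,1)$ such that

$$
\|F(x)-F(y)-\gamma(x-y)\|\le\beta\gamma\|x-y\|,\qquad\forall x,y\in X. \tag{2}
$$

By (2), $F$ is strongly monotone with constant $(1-\beta)\gamma$ and Lipschitz with constant $2\gamma$. In particular $f_i(\bullet,x^{-i})$ is $(1-\beta)\gamma$-strongly convex. Since proximal maps are nonexpansive,

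$$
P(z)\triangleq\operatorname*{argmin}_{x\in X}\Big[\phi(x)+F(z)^Tx+\frac\gamma2\|x-z\|^2\Big] \tag{3}
$$

is a contraction with factor $\beta$. Its fixed point $x^*$, the *variational equilibrium*, satisfies

$$
h(x)\triangleq\phi(x)-\phi(x^*)+F(x^*)^T(x-x^*)\ge0,\qquad\forall x\in X.
$$

It is a Nash equilibrium, in general one of many. Iterating (3) converges linearly, but requires a joint program over all the strategy sets. Our interest is in methods where $X_i$ is handled by player $i$ alone.

We use two measures of error, the *Nash gap* and the *variational error*:

$$
V(x)\triangleq\sum_{i=1}^N\Big[\theta_i(x)-\min_{u\in X_i}\theta_i(u,x^{-i})\Big],\qquad
E(x)\triangleq h(x)+\frac\gamma2\|x-x^*\|^2 .
$$

Both are set to $+\infty$ outside $\operatorname{dom}\phi\subseteq X$. The zeros of $V$ are the Nash equilibria. For a starting point $x^0\in\operatorname{dom}\phi$ we put

$$
\Delta\triangleq E(x^0),\qquad p^*\triangleq\frac2\pi\arccos\beta\in(0,1].
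$$

### 2.1 The scope of Assumption 1

In [9, Theorem 3], $\phi$ is finite near $X$, and $\phi-\frac{\sigma_a}2\|\bullet\|^2$ and $f_i(\bullet,x^{-i})-\frac{\sigma_i^f}2\|\bullet\|^2$ are convex. The gradient $\nabla_{x^i}f_i$ is $L_{ij}$-Lipschitz in $x^j$ for all $i,j$. The matrix $\Gamma$ has zero diagonal and off-diagonal entries $L_{ij}$, and the hypothesis is

$$
\|\Gamma\|<\gamma_0\triangleq\sigma_a+\min_i\sigma_i^f .
$$

Moving a function of $x^i$ alone between $f_i$ and $\phi$ changes neither the best responses nor $V$. We call this a *transfer*.

**Proposition 1** *(a) If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, then (2) holds with $p^*=\frac2\pi\arcsin(\mu/L)$.*

*(b) Every game covered by [9, Theorem 3] satisfies Assumption 1 after a transfer.*

*(c) If in (b) we have $f_i(x)=q_i(x^i)+G_i(x^{-i})^Tx^i$ up to a function of $x^{-i}$, then one can take $\gamma=\gamma_0$ and $\beta=\|\Gamma\|/\gamma_0$.*

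*Proof* For (a), take $\gamma=L^2/\mu$ and expand the square in (2). This gives $\beta^2=1-\mu^2/L^2$.

For (b), transfer $\frac{\sigma_a}2\|x^i\|^2$ from $\phi$ to $f_i$ for every $i$. The new $\phi$ is convex and the new $F$ is Lipschitz. With $r_i=\|x^i-y^i\|$,

$$
(F(x)-F(y))^T(x-y)\ge\gamma_0\|r\|^2-r^T\Gamma r\ge(\gamma_0-\|\Gamma\|)\|x-y\|^2,
$$

so (a) applies.

For (c), transfer $q_i-\frac{\gamma_0}2\|x^i\|^2$ from $f_i$ to $\phi$. The new $\phi$ is convex, and $F(x)-\gamma_0x=(G_i(x^{-i}))_i$ is $\|\Gamma\|$-Lipschitz. □

In case (b), the limit computed in [9] satisfies the optimality condition that defines $x^*$, so the two points coincide.

*Example 1* Let $X=\mathbb R^2$, $\phi=|x_1-x_2|$, $f_1=\frac12x_1^2+cx_1x_2$ and $f_2=\frac12x_2^2-cx_1x_2$, with $c>0$. All points $(t,t)$ with $(1+c)|t|\le1$ are equilibria, so the best-response map is not a contraction. There is no exact potential, and the condition of [9] requires $c<1$. Assumption 1 holds for every $c$, with $p^*=\frac2\pi\arctan(1/c)$. □

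## 3 A full-diagonalization approach

Plain simultaneous best responses can diverge even when $\Gamma=0$. For three scalar players with $f_i=x_i^2$ and $\phi=2(x_1+x_2+x_3)^2$, they multiply $(t,t,t)$ by $-4/3$. Continuous-time best-response dynamics can also cycle in smooth strongly monotone games [8]. We therefore combine damping with memory.

Call $p$ *admissible* if $0<p<p^*$, and set

$$
\delta\triangleq1-\frac{\beta}{\cos(\pi p/2)}\in(0,1],\qquad
\alpha\triangleq\min\Big\{\frac1N,\frac{1-\beta}4\Big\}.
$$

When $\beta=0$ we also admit $p=1$, with $\delta\triangleq1$. For $m\ge1$ define

$$
\Lambda_m\triangleq\prod_{j=1}^{m-1}\Big(1-\frac pj\Big),\qquad\lambda_m\triangleq\Lambda_m-\Lambda_{m+1}\ge0 .
$$

Then $\sum_{m\ge\nu}\lambda_m=\Lambda_\nu$ and $\Lambda_1=1$. By the binomial series,

$$
1-\sum_{m\ge1}\lambda_mz^m=(1-z)^p,\qquad\sum_{m\ge1}\Lambda_mz^{m-1}=(1-z)^{p-1}. \tag{4}
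$$

Reading off a coefficient of $(1-z)^{p-2}$ and using $1-t\le e^{-t}$, we obtain, for any $p\in[0,1]$,

$$
S_K\triangleq\sum_{m=1}^K\Lambda_m=K\prod_{j=2}^K\Big(1-\frac pj\Big)\le2K^{1-p}. \tag{5}
$$

**Algorithm 1** Choose an admissible $p$, a point $x^0\in\operatorname{dom}\phi$ and tolerances $\varepsilon_{\nu,i}\ge0$. In round $\nu=1,2,\dots$, every player $i$ does the following.

1. Announce $y^{\nu,i}=\sum_{m=1}^{\nu-1}\lambda_mx^{\nu-m,i}+\Lambda_\nu x^{0,i}$.
2. Find $\hat x^{\nu,i}\in X_i$ that minimizes $\theta_i(\bullet,y^{\nu,-i})$ over $X_i$ to within $\varepsilon_{\nu,i}$ in value.
3. Set $x^{\nu,i}=y^{\nu,i}+\alpha(\hat x^{\nu,i}-y^{\nu,i})$.

After $K$ rounds, the output $\bar y^K$ is a point among $y^1,\dots,y^K$ with the smallest value of

$$
\sum_{i=1}^N\Big[\theta_i(y^\nu)-\theta_i(\hat x^{\nu,i},y^{\nu,-i})+\varepsilon_{\nu,i}+\gamma\delta K^{-p}\|y^{\nu,i}-x^{0,i}\|^2\Big]. \tag{6}
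$$

Each player stores only its own past strategies and can compute its own term in (6). We write $\varepsilon_\nu\triangleq\sum_i\varepsilon_{\nu,i}$ and $\bar\varepsilon_K\triangleq\frac1K\sum_{\nu\le K}\varepsilon_\nu$.

The first step of the analysis uses only values of $\phi$. This is why the players need not agree on a subgradient or a smoothing.

**Proposition 2** *Under Assumption 1, all $x^\nu$ and $y^\nu$ lie in $\operatorname{dom}\phi$, and*

$$
\phi(x^\nu)-\phi(y^\nu)+F(x^\nu)^T(x^\nu-y^\nu)\le\alpha\,[\varepsilon_\nu-V(y^\nu)]. \tag{7}
$$

*Proof* We argue by induction and drop the index $\nu$. The point $y$ is a convex combination of earlier iterates, and

$$
x=(1-N\alpha)y+\alpha\sum_i(\hat x^i,y^{-i})
$$

is a convex combination of points of $\operatorname{dom}\phi$. Put $d=\hat x-y$. Convexity of $\phi$ and strong convexity of $f_i(\bullet,y^{-i})$ give

$$
\varepsilon-V(y)\ge\sum_i\big[\theta_i(\hat x^i,y^{-i})-\theta_i(y)\big]
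\ge\frac{\phi(x)-\phi(y)}\alpha+F(y)^Td+\frac{(1-\beta)\gamma}2\|d\|^2 .
$$

Moreover $(F(x)-F(y))^Td\le2\gamma\alpha\|d\|^2\le\frac{(1-\beta)\gamma}2\|d\|^2$. Combine these inequalities and multiply by $\alpha$. □

Since $F$ need not be a gradient, the terms $F(x^\nu)^T(x^\nu-y^\nu)$ do not telescope. The next result takes the place of a potential. For a finitely supported sequence of vectors $\xi=(\xi^\nu)_{\nu\in\mathbb Z}$, let

$$
(D\xi)^\nu\triangleq\xi^\nu-\sum_{m\ge1}\lambda_m\xi^{\nu-m},\qquad
[\xi]^2\triangleq\frac12\sum_{\nu\in\mathbb Z}\sum_{m\ge1}\lambda_m\|\xi^\nu-\xi^{\nu-m}\|^2 .
$$

**Proposition 3** *Let (2) hold, let $p$ be admissible, and suppose that $x^*+\xi^\nu\in X$ for all $\nu$. Then*

$$
\sum_\nu\big(F(x^*+\xi^\nu)-F(x^*)\big)^T(D\xi)^\nu\ge\delta\gamma\,[\xi]^2 .
$$

*Proof* Write $F(x^*+\xi^\nu)-F(x^*)=\gamma\xi^\nu+\zeta^\nu$. Applying (2) to each pair of indices gives $[\zeta]\le\beta\gamma[\xi]$. Expanding the squares shows that $\sum_\nu(\xi^\nu)^T(D\xi)^\nu=[\xi]^2$. This settles the case $\beta=0$.

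Otherwise $p<1$. By (4), $D$ multiplies the Fourier series $\hat\xi(\omega)=\sum_\nu\xi^\nu e^{-\mathrm i\nu\omega}$ by $\psi(\omega)=(1-e^{-\mathrm i\omega})^p$. Parseval's identity gives

$$
[\xi]^2=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\psi\,\|\hat\xi\|^2\,d\omega,
$$

and likewise for $\zeta$. Since $1-e^{-\mathrm i\omega}$ lies in the closed right half-plane, $|\psi|\le\operatorname{Re}\psi/\cos(\pi p/2)$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_\nu(\zeta^\nu)^T(D\xi)^\nu\Big|\le\frac1{2\pi}\int_0^{2\pi}|\psi|\,\|\hat\zeta\|\,\|\hat\xi\|\,d\omega
\le\frac{[\zeta][\xi]}{\cos(\pi p/2)}\le(1-\delta)\gamma[\xi]^2 .\qquad\square
$$

**Theorem 1** *Let Assumption 1 hold, let $p$ be admissible, and put*

$$
B_K\triangleq\frac{8\Delta}{\alpha\delta K^p}+\bar\varepsilon_K .
$$

*Algorithm 1 has the following properties.*

*(a) $\frac1K\sum_{\nu=1}^KV(y^\nu)\le B_K$ for every $K\ge1$.*

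*(b) $V(\bar y^K)+\gamma\delta K^{-p}\|\bar y^K-x^0\|^2\le4B_K$ for every $K\ge1$.*

*(c) If $\phi$ is finite and continuous on $X$ and $\varepsilon_\nu\to0$, every accumulation point of $\{\bar y^K\}$ is a Nash equilibrium. If in addition $X$ is bounded or $\bar\varepsilon_K=O(K^{-p})$, the distance from $\bar y^K$ to the set of Nash equilibria tends to zero.*

*Proof* Let $\xi^\nu=x^\nu-x^*$ for $1\le\nu\le K$, and $\xi^\nu=0$ for all other $\nu$. For $1\le\nu\le K$,

$$
x^\nu-y^\nu=(D\xi)^\nu-\Lambda_\nu(x^0-x^*).
$$

Put $r=\|x^0-x^*\|$. Then (7) implies

$$
\alpha V(y^\nu)+(F(x^\nu)-F(x^*))^T(D\xi)^\nu\le h(y^\nu)-h(x^\nu)+2\gamma r\Lambda_\nu\|\xi^\nu\|+\alpha\varepsilon_\nu .
$$

Since $h$ is convex and nonnegative, $\sum_{\nu=1}^Kh(y^\nu)\le\sum_{\nu=1}^Kh(x^\nu)+S_Kh(x^0)$. Summing over $\nu$ and applying Proposition 3, we get

$$
\alpha\sum_{\nu=1}^KV(y^\nu)+\delta\gamma[\xi]^2\le S_Kh(x^0)+2\gamma r\sum_{\nu=1}^K\Lambda_\nu\|\xi^\nu\|+\alpha K\bar\varepsilon_K .
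$$

In $[\xi]^2$, keep only the pairs with exactly one index in $\{1,\dots,K\}$. This gives

$$
[\xi]^2\ge\frac12\sum_{\nu=1}^K(\Lambda_\nu+\Lambda_{K+1-\nu})\|\xi^\nu\|^2 .
$$

Also $2r\|\xi^\nu\|\le\frac\delta2\|\xi^\nu\|^2+\frac2\delta r^2$ and $h(x^0)+\frac{2\gamma}\delta r^2\le\frac{4\Delta}\delta$. Hence

$$
\alpha\sum_{\nu=1}^KV(y^\nu)+\frac{\delta\gamma}2\sum_{\nu=1}^K\Lambda_{K+1-\nu}\|x^\nu-x^*\|^2\le\frac{4\Delta}\delta S_K+\alpha K\bar\varepsilon_K . \tag{8}
$$

Together with (5), this proves (a).

For (b), let $c_m\ge0$ be the coefficients of $(1-z)^{-p}$. By (4), $\sum_{k=\nu}^Kc_{K-k}\Lambda_{k+1-\nu}=1$. By (5) with $1-p$ in place of $p$, $\sum_{m<K}c_m\le2K^p$. Write (8) for each horizon $k\le K$, discard its first term, multiply by $c_{K-k}$ and add. Since $k\bar\varepsilon_k\le K\bar\varepsilon_K$, the result is

$$
\frac\gamma K\sum_{\nu=1}^K\|x^\nu-x^*\|^2\le\frac{8\Delta}{\delta^2}+\frac{4\alpha K^p\bar\varepsilon_K}\delta .
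$$

Convexity gives $\sum_\nu\|y^\nu-x^0\|^2\le\sum_\nu\|x^\nu-x^0\|^2$, and $\gamma r^2\le2\Delta$. Therefore

$$
\frac{\gamma\delta K^{-p}}K\sum_{\nu=1}^K\|y^\nu-x^0\|^2\le\frac{20\Delta}{\delta K^p}+8\alpha\bar\varepsilon_K\le8\alpha B_K\le2B_K .
$$

Without its quadratic term, (6) lies between $V(y^\nu)$ and $V(y^\nu)+\varepsilon_\nu$. The average of (6) over $\nu$ is thus at most $4B_K$, which proves (b).

Under the hypotheses of (c), $B_K\to0$. For every $u\in X_i$ we have $\theta_i(\bar y^K)-\theta_i(u,\bar y^{K,-i})\le4B_K$, and we can pass to the limit along a convergent subsequence. Either additional condition makes $\{\bar y^K\}$ bounded, the second by (b). □

*Remark 1* With exact responses and large $K$, take $p=p^*-1/\log K$. Then $1/\delta=O(\log K)$, so

$$
V(\bar y^K)\le C\,N\Delta\,K^{-p^*}\log K, \tag{9}
$$

where $C$ depends only on $\beta$. For $\beta=0$, the choice $p=1$ removes the logarithm. □

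*Remark 2* Suppose that in Step 2 player $i$ replaces $\phi$ by its own approximation $\phi_i(\bullet;s_{\nu,i})$. Its response is then accurate to within $\varepsilon_{\nu,i}=2\sup_X|\phi_i(\bullet;s_{\nu,i})-\phi|$. For uniform approximations as in [9, Assumption 3(a)], we get $V(\bar y^K)\to0$ for arbitrary individual sequences $s_{\nu,i}\to0$. Thus full diagonalization and uncoordinated smoothing can be used together. We make no claim about uncoordinated smoothing in the original algorithm of [9]. □

### 3.1 The Lipschitz case

Algorithm 1 turns a variational error $\Delta$ into a much smaller Nash gap. It can therefore be appended to any method that approximates $x^*$. Below, a round allows each player one best response, one projection onto $X_i$ or one evaluation of $\nabla_{x^i}f_i$. It also allows one evaluation of the proximal map of $\phi$, which involves no private data.

**Theorem 2** *Let Assumption 1 hold, with $\phi$ convex and $M$-Lipschitz on the whole space, and let $p$ be admissible. In $2K$ rounds one can compute $x\in X$ such that*

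$$
V(x)\le\frac{CN(\Delta+M^2/\gamma)}{\delta\,K^{2+p}},\qquad
\gamma\|x-x^*\|^2\le\frac{CN(\Delta+M^2/\gamma)}{\delta^2K^2},
$$

*where $C$ depends only on $\beta$.*

*Proof* We first approximate one step of (3). Fix $z\in X$ and an integer $t\ge1$, and put $s=64/((1-\beta)^2\gamma t^2)$. The Moreau envelope $\phi_s$ has a $(1/s)$-Lipschitz gradient and satisfies $\phi-sM^2/2\le\phi_s\le\phi$.

Let $H$ be the objective in (3), and let $H_s$ be the same objective with $\phi_s$ in place of $\phi$. Denote their minimizers over $X$ by $u$ and $u_s$. The contraction property gives $\|z-u\|\le2\|z-x^*\|$, and strong convexity gives $\gamma\|u-u_s\|^2\le sM^2/2$. Hence

$$
\gamma\|z-u_s\|^2\le16E(z)+sM^2 .
$$

Apply $t$ steps of the accelerated proximal gradient method to $H_s$ on $X$, starting at $z$, with smooth part $\phi_s$. Each proximal step is a projection onto $X$, so this takes $t+1$ rounds. By [2, Theorem 10.34], the result $w\in X$ satisfies $H_s(w)-H_s(u_s)\le2\|z-u_s\|^2/(st^2)$. Thus

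$$
H(w)-H(u)\le\frac{(1-\beta)^2}2E(z)+\frac{34M^2}{(1-\beta)^2\gamma t^2}.
$$

The difference $H-E$ is affine, and by (2) its gradient has norm at most $\beta\gamma\|z-x^*\|$. Compare $w$ with $x^*+\beta(w-x^*)$, using the $\gamma$-strong convexity of $E$. With $r=\|w-x^*\|$,

$$
\frac{H(w)-H(u)}{1-\beta}\ge E(w)+\frac{\beta\gamma}2r^2-\beta\gamma r\|z-x^*\|\ge E(w)-\beta E(z).
$$

It follows that

$$
E(w)\le\frac{1+\beta}2E(z)+\frac{34M^2}{(1-\beta)^3\gamma t^2}.
$$

Choose $q>1$ with $q^2(1+\beta)<2$. Repeat this step from $x^0$, with $t=\lceil q^j\rceil$ at stage $j$. After $j$ stages we have used $O(q^j)$ rounds, and the error is $O(q^{-2j}(\Delta+M^2/\gamma))$, with constants depending only on $\beta$.

Within $K$ rounds we thus reach a point $z$ with $E(z)=O(K^{-2}(\Delta+M^2/\gamma))$. Run Algorithm 1 from $z$ for $K$ rounds with exact responses. Both bounds follow from Theorem 1(b) and $\gamma\|z-x^*\|^2\le2E(z)$. □

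Choosing $p$ as in Remark 1 gives $V(x)=O(K^{-2-p^*}\log K)$, and $V(x)=O(K^{-3})$ when $\beta=0$.

## 4 Lower bounds

**Definition 1** A *$K$-round method* is a deterministic procedure that knows $\phi$, all the $f_i$ and $x^0$, and learns about the sets $X_i$ only through queries. A query to player $i$ consists of vectors $y^{-i},c$ and numbers $a_1,a_2,a_3\ge0$ with $a_2+a_3>0$. The reply is

$$
\operatorname*{argmin}_{x^i\in X_i}\Big[a_1\phi(x^i,y^{-i})+a_2f_i(x^i,y^{-i})+\frac{a_3}2\|x^i\|^2+c^Tx^i\Big].
$$

In each of $K$ rounds the method submits a batch of queries, whose size is bounded independently of the dimension. It then outputs a point. □

Queries include best responses, proximal best responses and projections. Computation on the known functions is unrestricted. Algorithm 1 with exact responses and the method of Theorem 2 are both of this type.

Our examples have two players and share one structure. Fix $a>0$ and $v_0\in\mathbb R^d$ with $\|v_0\|=a$. There are $J$ *nodes*, and node $j$ consists of variables $u_j,v_j\in\mathbb R^d$ subject to

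$$
\|u_j\|\le a,\qquad v_j=U_ju_j,
$$

where $U_j$ is an orthogonal matrix. Player 1 owns the odd nodes and player 2 the even ones. Each may also own further, unconstrained variables. We take $x^0=0$ and define the *mismatches* $e_j\triangleq\|u_j-v_{j-1}\|$.

We speak of a *chain game* when the objectives do not involve the matrices $U_j$ and have the following form.

- The function $\phi$ is finite and convex. It depends on the nodes only through the mismatches and is nondecreasing in each of them.
- The function $f_i$ is the sum of $\frac12(\|u_j\|^2+\|v_j\|^2)$ over the nodes of player $i$, plus a function of the further variables that is strongly convex in those of player $i$.

**Proposition 4** *Fix a $K$-round method and $J\ge K+1$. If $d$ is large enough, then for any objectives of a chain game there are matrices $U_j$ such that the output is infeasible or satisfies $\sum_{j\le K+1}e_j\ge a$.*

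*Proof* We define each $U_j$ gradually, as an isometry from a subspace $P_j$ onto a subspace $Q_j$, both initially zero. Put $w_0=v_0/a$. Call a unit vector *fresh* if it is orthogonal to $v_0$, to all $\mathbb R^d$-blocks of the queries submitted so far, and to all earlier fresh vectors. For large $d$ fresh vectors are always available.

Once the queries of round $r$ are submitted, choose a fresh $w_r$ and set $U_rw_{r-1}=w_r$. This extends the isometry provided that $w_{r-1}\perp P_r$, which holds for $r=1$.

Next enlarge every $P_j$ and $Q_j$ to contain $v_0$ and all blocks of the queries. To do this, give each new orthogonal direction of $P_j$ a fresh image, and each new orthogonal direction of $Q_j$ a fresh preimage. These additions keep $P_{r+1}$ orthogonal to $w_r$, as the next round requires.

In a queried problem, project the player's variables $u_j$ onto $P_j$ and $v_j$ onto $Q_j$. For any orthogonal extension of $U_j$ this preserves feasibility. It leaves the linear term unchanged and increases no norm or mismatch. The unique minimizer therefore has $u_j\in P_j$, and the reply does not depend on the extension.

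Treat the output as a query in round $K+1$, and then extend all the $U_j$ to orthogonal matrices. The output satisfies $v_{K+1}^Tw_{K+1}=0$. If it is feasible, then

$$
v_{j-1}^Tw_{j-1}-v_j^Tw_j=(v_{j-1}-u_j)^Tw_{j-1}\le e_j .
$$

Sum over $j\le K+1$. □

An infeasible output has $V=E=+\infty$, so from now on we consider feasible outputs. A player *advances* by replacing $(u_j,v_j)$ with $(v_{j-1},U_jv_{j-1})$ at each of its nodes. This is a feasible unilateral deviation. At each such node it sets $e_j$ to zero and raises $e_{j+1}$ by at most the old value of $e_j$.

### 4.1 The Lipschitz case

**Theorem 3** *For every $K$-round method there is a two-player game satisfying Assumption 1 with $\gamma=1$ and $\beta=0$, and with an $M$-Lipschitz $\phi$, on which the output $x$ satisfies*

$$
V(x)\ge\frac{\Delta+M^2}{132(K+1)^3},\qquad
E(x)\ge\frac{\Delta+M^2}{132(K+1)^2},\qquad
V(x)\ge\frac\Delta{4(K+1)} .
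$$

*Proof* Apply Proposition 4 with $a=1$, $J=2K+2$, no further variables, and

$$
\phi=4\sum_{j=1}^J(J+1-j)\,e_j .
$$

Different mismatches involve different variables, so we can take $M^2=32J^3$. Here $F(x)=x$, and $E=\Phi-\min_X\Phi$ with $\Phi=\phi+\frac12\|\bullet\|^2$. Thus $\Delta\le\Phi(0)=4J$ and $\Delta+M^2\le33J^3$.

Advancing at node $j$ lowers $\phi$ by at least $4e_j$. It raises the private cost by $\|v_{j-1}\|^2-\|u_j\|^2\le2e_j$. Hence $V(x)\ge2\sum_je_j\ge2$.

Finally, $\Phi(x)\ge4(J-K)\ge2J$, whereas the feasible point without mismatches has $\Phi=J$. So $E(x)\ge J$, and the three bounds follow. □

For $\beta=0$, the optimal rates are therefore $K^{-3}$ for the Nash gap and $K^{-2}$ for the variational error.

### 4.2 The general case

To show that $p^*$ is optimal, we use a well-conditioned linear system whose first $k$ equations cannot be nearly solved with its first $k-1$ unknowns. Subscripts such as $\le k$ and $\ge k$ select ranges of coordinates.

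**Proposition 5** *Let $0<p<1$ and $\sigma=(1-p)/2$. Define $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ by*

$$
A_{jl}=\frac{\sin(\pi\sigma)\cos(\pi\sigma)}{\pi(\sigma+l-j)},\qquad b_j=j^{-\sigma}.
$$

*Then $\|I-A\|\le\cos(\pi p/2)$ and $\|b\|^2\le n^p/p$. Moreover, for all $z\in\mathbb R^n$ and $1\le k\le n$,*

$$
\|(b-Az)_{\le k}\|+\|z_{\ge k}\|\ge\sqrt{p/6}. \tag{10}
$$

*Proof* Direct integration shows that $A$ is the Toeplitz matrix with symbol $\cos(\pi\sigma)e^{\mathrm i\sigma(\omega-\pi)}$, $0<\omega<2\pi$. The symbol has modulus at most one, and its distance from $1$ is at most $\sin(\pi\sigma)=\cos(\pi p/2)$. By Parseval's identity, $\|A\|\le1$ and $\|I-A\|\le\cos(\pi p/2)$. The bound on $b$ follows by comparison with an integral.

Define $\chi\in\mathbb R^k$ by the partial fraction expansion

$$
\frac{\prod_{l=1}^{k-1}(t-l)}{\prod_{j=1}^k(t+\sigma-j)}=\sum_{j=1}^k\frac{\chi_j}{t+\sigma-j}.
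$$

Setting $t=l$ shows that $\sum_j\chi_jA_{jl}=0$ for $l<k$. Letting $t\to\infty$ shows that $\sum_j\chi_j=1$. The residues are

$$
0<\chi_j=\prod_{m=1}^{j-1}\Big(1-\frac\sigma m\Big)\prod_{m=1}^{k-j}\Big(1-\frac{1-\sigma}m\Big)\le j^{-\sigma}(k+1-j)^{\sigma-1}.
$$

The indices $j\le k/2$ contribute at most $2/(pk)$ to $\|\chi\|^2$. The others contribute at most $2k^{-2\sigma}\sum_{m\ge1}m^{-1-p}\le4k^{-2\sigma}/p$. Thus $\|\chi\|\le k^{-\sigma}\sqrt{6/p}$, and (10) follows from

$$
k^{-\sigma}\le\chi^Tb_{\le k}\le\|\chi\|\big(\|(b-Az)_{\le k}\|+\|z_{\ge k}\|\big).\qquad\square
$$

In the next game, the mismatches of the chain force a tail of the unknowns to be nearly zero.

**Theorem 4** *Let $0<\beta<1$ and $p^*<p<1$, and put $\eta=(\beta^2-\cos^2(\pi p/2))^{1/2}>0$. For every $K$-round method there is a two-player game with finite $\phi$, satisfying Assumption 1 with $\gamma=1$ and this $\beta$, on which the output $x$ satisfies*

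$$
V(x)\ge\frac{\eta^2p}{200}\ge\frac{\eta^2p^2(1-\beta)^2}{200}\,\frac{\Delta}{(K+3)^p}.
$$

*Proof* Let $n=K+3$, take $A$ and $b$ from Proposition 5, and set

$$
R=\frac{\|b\|+1}{1-\beta},\qquad\kappa=\frac{\eta\sqrt p}{100\sqrt n},\qquad
\rho=\frac{n(R+1)}\kappa,\qquad a=\frac\kappa{\sqrt n},\qquad J=K+1 .
$$

*The game.* Besides its nodes, player $i$ controls $Z^i=(z^i,\tilde z^i)\in\mathbb R^n\times\mathbb R^n$. Write $Z^i_j=(z^i_j,\tilde z^i_j)$ and let $i'$ denote the rival. Player $i$'s private cost is its node cost plus

$$
\tfrac12\|Z^i-T^i\|^2,\qquad T^i\triangleq\big(b+(I-A)z^{i'},\ \eta z^{i'}\big).
$$

The target $T^i$ is $\beta$-Lipschitz in $z^{i'}$, so (2) holds with $\gamma=1$.

Let $I_1$ and $I_2$ be the odd and the even numbers in $\{1,\dots,n\}$. For $0\le l\le n$ and $1\le j\le n$ define

$$
t_l=1-\frac1a\sum_{m\le l-2}e_m,\qquad c^i_j=\sum_{l\in I_i,\ l\ge j}\rho^lt_l,
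$$

and put

$$
\phi=\frac{R^2}\kappa\sum_{i=1}^2\sum_{j=1}^n\big(\|Z^i_j\|-c^i_j\big)_++\frac{n\rho^n}\kappa\sum_{l=1}^n(-t_l)_+ .
$$

The $t_l$ are concave in $x$, so this is a chain game. Choose the matrices as in Proposition 4. At the output,

$$
1=t_0=t_1\ge t_2\ge\dots\ge t_n,\qquad t_n\le0 .
$$

When player $i$ advances, no $t_l$ decreases, and each $t_l$ with $l\in I_i$ becomes at least the old $t_{l-1}$. Its node cost rises by at most $na^2=\kappa^2$.

Write $g=V(x)$. We may assume $g\le1/4$, since otherwise the first inequality of the theorem is immediate. We now test four deviations.

*Shrinking $Z^i$.* Projecting $Z^i$ onto the ball of radius $\|T^i\|$ does not increase $\phi$. It lowers $f_i$ by at least $\frac12(\|Z^i\|-\|T^i\|)_+^2$. Hence $\|Z^i\|\le\|b\|+\beta\|Z^{i'}\|+1$ for both players, and so $\|Z^i\|\le R$ and $\|T^i\|\le R$.

*Advancing.* Add the gains that the two players obtain by advancing. The contributions of the last sum in $\phi$ telescope, giving

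$$
\frac{n\rho^n}\kappa(-t_n)_+\le g+2\kappa^2\le1 .
$$

Thus $\rho^lt_l\ge-\kappa/n$ for every $l$, and $c^i_j\ge-\kappa$.

*Setting $Z^i_j$ to zero.* This raises $f_i$ by at most $R^2/2$. Therefore $(\|Z^i_j\|-c^i_j)_+-(-c^i_j)_+\le\kappa$, and

$$
\|Z^i_j\|\le c^i_j+2\kappa . \tag{11}
$$

*Advancing and moving to the target.* Let $k_i$ be the largest $l\in I_i$ with $\rho^{l-1}t_{l-1}\ge\kappa/n$. It exists because $t_0=t_1=1$. After player $i$ advances, $c^i_j\ge\rho\kappa/n-\kappa\ge R$ for all $j\le k_i$. The player can then set $Z^i_j=T^i_j$ for these $j$ without increasing $\phi$. Consequently

$$
\tfrac12\|(Z^i-T^i)_{\le k_i}\|^2\le g+\kappa^2 .
$$

On the other hand, maximality of $k_i$ and $t_n\le0$ give $\rho^lt_l<\kappa/n$ at the output for all $l\in I_{i'}$ with $l\ge k_i$. So $c^{i'}_j\le\kappa$ for $j\ge k_i$, and (11) yields $\|Z^{i'}_j\|\le3\kappa$ for these $j$. With $\epsilon\triangleq\sqrt{2g}+3\sqrt n\,\kappa$, we have shown that

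$$
\|(Z^i-T^i)_{\le k_i}\|\le\epsilon,\qquad\|Z^{i'}_{\ge k_i}\|\le\epsilon,\qquad i=1,2. \tag{12}
$$

*The gap.* The numbers $k_1$ and $k_2$ have different parity. Choose $i$ so that $k\triangleq k_i<k_{i'}$. On the coordinates from $k$ to $k_{i'}$, (12) bounds the norms of both $\tilde z^{i'}$ and $\tilde z^{i'}-\eta z^i$ by $\epsilon$. Beyond $k_{i'}$ it bounds the norm of $z^i$ by $\epsilon$. Hence

$$
\|z^i_{\ge k}\|\le2\epsilon/\eta+\epsilon,\qquad\|z^{i'}_{\ge k}\|\le\epsilon .
$$

The mean $z=(z^1+z^2)/2$ thus satisfies $\|z_{\ge k}\|\le2\epsilon/\eta$. Averaging the first inequality in (12) over the two players gives $\|(b-Az)_{\le k}\|\le\epsilon$. By (10), $3\epsilon/\eta\ge\sqrt{p/6}$. Since $3\sqrt n\,\kappa=0.03\,\eta\sqrt p$, we obtain $\sqrt{2g}\ge0.1\,\eta\sqrt p$, that is, $g\ge\eta^2p/200$.

*The initial error.* We have $\phi\ge0=\phi(0)$. The vector $G=F(x^*)-x^*$ satisfies $\|G\|\le\sqrt2\|b\|+\beta\|x^*\|$, and

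$$
\tfrac12\|x^*\|^2\le\Delta\le\|G\|\,\|x^*\|-\tfrac12\|x^*\|^2\le\tfrac12\|G\|^2 .
$$

Hence $\|x^*\|\le\|G\|\le\sqrt2\|b\|/(1-\beta)$, and $\Delta\le n^p/(p(1-\beta)^2)$. □

For large $K$, the choice $p=p^*+1/\log K$ makes $\eta^2$ of order $1/\log K$. Combining Theorem 4 with (9) gives the following.

**Corollary 1** *Fix $0<\beta<1$. Consider two-player games of arbitrary dimension that satisfy Assumption 1 with this $\beta$ and have $\Delta>0$. For large $K$, the best worst-case value of $V(x)/\Delta$ over $K$-round methods lies between*

$$
c\,\frac{K^{-p^*}}{\log K}\qquad\text{and}\qquad C\,K^{-p^*}\log K,
$$

*where $c,C>0$ depend only on $\beta$.*

*Remark 3* The games in Theorem 4 satisfy the hypotheses of [9, Theorem 3], with $\gamma_0=1$ and $\|\Gamma\|=\beta$. Their common term is globally Lipschitz, so its Moreau envelopes are uniform smooth approximations, and a transfer makes $\sigma_a$ positive. Thus $\frac2\pi\arccos(\|\Gamma\|/\gamma_0)$ is the exact exponent for the games of Proposition 1(c). The dimension and the Lipschitz constant of these examples grow with $K$, so there is no conflict with Theorem 2. □

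## 5 Conclusions

A common convex term, however nonsmooth, does not prevent unilateral best responses from driving the Nash gap to zero when the private terms have a strongly monotone Lipschitz pseudo-gradient. Damping and power-law memory suffice, and no common smoothing is needed. For bounds that depend on the common term only through the initial error, the exponent $\frac2\pi\arccos\beta$ is optimal among the methods of Definition 1.

Three questions remain. We do not know whether the iterates of Algorithm 1 always converge to a single equilibrium. For Lipschitz $\phi$ and $\beta>0$, we have located the optimal exponent only between $2+p^*$ and $3$. Finally, our analysis does not cover coupled nonsmooth terms that differ from player to player.
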